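# A Short Entry-Wise Proof of Error Bounds for the Joint Elementary Estimator with Additional Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Wang, Sekhon and Qi (2018), which states three error bounds for JEEK, a joint estimator of several sparse Gaussian graphical models. Its published proof uses the theory of decomposable norms. We give a one-page proof based on a single comparison: reset the estimate to the truth outside the true support. The proof allows all positive weights and any number of tasks, and it lowers the constants $4$ and $8$ to $2$ and $6$.

Two of the three published inequalities are false as printed, so the statement we prove includes corrections. The sparsity factor must account for the weights, and the two components can be bounded separately only when the true decomposition is identifiable. The component bound with reciprocal weights also needs a weight-ratio factor. We show that none of these corrections can be omitted.

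## 1. Introduction

Studies in genomics and neuroimaging often measure the same $p$ variables under $K$ related conditions. The goal is to estimate one sparse precision matrix per condition, and to separate the edges common to all conditions from the rest. JEEK (Wang et al., 2018) does this by weighted $\ell_1$ minimization, with prior knowledge encoded in the weights. Its statistical guarantee rests on one deterministic theorem, which converts the entry-wise accuracy of an initial estimate into three error bounds.

The analyses of such estimators known to us fall into two groups. (1) The first treats the objective as a single decomposable norm (Negahban et al., 2012; Yang et al., 2014a). The published proof for JEEK belongs here. (2) The second keeps the components separate and assumes that they are structurally incoherent (Yang & Ravikumar, 2013; Yang et al., 2014b; Wang et al., 2017).

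Both compare the estimate with the true parameter. However, the feasible set of JEEK is a box, so every entry-wise mixture of the estimate and the truth is also feasible. Comparing with one such mixture makes the general theory unnecessary. Our contributions are as follows:

- **Short proof:** The Frobenius bound follows from one comparison and the Cauchy–Schwarz inequality. The $\ell_1$ bounds need one further observation about medians. No outside result is used. (Section 3)
- **Sharper bounds:** The constants improve from $4$ to $2$, which is optimal, and from $8$ to $6$. (Section 4)
- **Exact scope:** We give a necessary and sufficient condition for the component bound, and counterexamples to the printed statement. (Sections 4 and 6)

*Att:* Section numbers beginning with "S:" refer to the appendix. The main theorem is proved in Section S:1.

*Notations:* The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$, the product $\circ$ and the reciprocal $1/W$ are entry-wise. A $p\times Kp$ matrix consists of $K$ square blocks, one per task. We omit the superscript "tot" of Wang et al. (2018) and write $\lambda$ for their $\lambda_n$.

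## 2. Background

**JEEK:** A *split* of a $p\times Kp$ matrix $\Omega$ is a pair $(\Omega_I,\Omega_S)$ with $\Omega=\Omega_I+\Omega_S$ in which the $K$ blocks of $\Omega_S$ are equal. Fix weight matrices $W_I,W_S$ with positive entries, where $W_S$ also has equal blocks. Put

$$
\mathcal R(\Omega_I,\Omega_S)=\|W_I\circ\Omega_I\|_1+\|W_S\circ\Omega_S\|_1,
\qquad
\mathcal R^*(U)=\max\Big(\big\|\tfrac1{W_I}\circ U\big\|_\infty,\ \big\|\tfrac1{W_S}\circ U\big\|_\infty\Big).
$$

We call $\mathcal R$ the *cost* of the split. Given an initial estimate $C$, JEEK solves

$$
\min_{\Omega_I,\Omega_S}\ \mathcal R(\Omega_I,\Omega_S)
\quad\text{subject to}\quad
\mathcal R^*(\Omega_I+\Omega_S-C)\le\lambda. \tag{2.1}
$$

In applications the blocks of $C$ are $[T_v(\hat\Sigma^{(i)})]^{-1}$. Here $\hat\Sigma^{(i)}$ is the sample covariance of task $i$, and $T_v$ adds $v$ to the diagonal and soft-thresholds the other entries at level $v$. Our main theorem holds for every $C$.

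Let $(\hat\Omega_I,\hat\Omega_S)$ be any solution of Eq. (2.1), and let $(\Omega_I^*,\Omega_S^*)$ be the true split of the true parameter $\Omega^*$. The errors are

$$
\Delta_I=\hat\Omega_I-\Omega_I^*,\qquad \Delta_S=\hat\Omega_S-\Omega_S^*,\qquad \Delta=\Delta_I+\Delta_S.
$$

**(IS-Sparsity):** The supports $S_I$ and $S_S$ of the $p\times Kp$ matrices $\Omega_I^*$ and $\Omega_S^*$ are disjoint. We write $k=|S_I|+|S_S|$, which is $k_i+k_s$ in the original notation.

**The published bounds:** Assume (IS-Sparsity) and $\lambda\ge\mathcal R^*(\Omega^*-C)$. The theorem in Section 4 of Wang et al. (2018) asserts

$$\|\Delta\|_F\le4\sqrt k\,\lambda, \tag{P1}$$

$$\mathcal R^*(\Delta)\le2\lambda, \tag{P2}$$

$$\big\|\tfrac1{W_I}\circ\Delta_I\big\|_1+\big\|\tfrac1{W_S}\circ\Delta_S\big\|_1\le8k\lambda. \tag{P3}$$

Their appendix restates the third bound with the weights in place of their reciprocals, and this is the form their proof addresses:

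$$\mathcal R(\Delta_I,\Delta_S)\le8k\lambda. \tag{P3$'$}$$

That proof first derives the right-hand sides $4\lambda\Psi$, $2\lambda$ and $8\lambda\Psi^2$, where $\Psi$ is a compatibility constant. It then substitutes $\Psi=\sqrt k$. Section 6 shows that (P1), (P3) and (P3′) can all fail.

## 3. Proposed Method: Resetting Outside the Support

### 3.1 A Median Formulation

As Wang et al. (2018) observe for their algorithm, both the objective and the constraints of Eq. (2.1) separate over the $p^2$ matrix positions. Fix one position, and call its entries a *group*. Let $x_i$, $c_i$ and $w_i$ be the entries there of the $i$-th blocks of $\Omega$, $C$ and $W_I$. Let $b$ and $w_s$ be the entries of $\Omega_S$ and $W_S$.

The cost of the group is $\sum_{i=1}^K w_i|x_i-b|+Kw_s|b|$. We absorb the last term by setting

$$x_0=0,\qquad w_0=Kw_s.$$

In each group, every solution of Eq. (2.1) then solves

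$$
\min_{x_1,\dots,x_K,\,b}\ \sum_{i=0}^K w_i|x_i-b|
\quad\text{subject to}\quad
|x_i-c_i|\le\lambda\min(w_i,w_s),\quad i=1,\dots,K. \tag{3.1}
$$

In particular, the optimal $b$ is a weighted median of $x_0,\dots,x_K$. This view of a shared parameter is due to Ollier and Viallon (2014; 2017).

### 3.2 The Reset

Each constraint in Eq. (3.1) involves only one $x_i$, and $b$ is unconstrained. If the truth is feasible, we may therefore replace any of the estimated variables by their true values and remain feasible. We replace $\hat b$, together with every $\hat x_i$ for which $x_i^*=b^*$.

Comparing costs leaves two possibilities. Either the estimate is exact outside the true support, or $w_s$ is so small that the constraints alone control all $K$ errors of the group.

## 4. Theoretical Analysis

**Compatibility constant:** Define

$$\Psi^2=\sum_{e\in S_I}(W_I)_e^2+\sum_{e\in S_S}(W_S)_e^2.$$

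By Cauchy–Schwarz, $\Psi$ is the best constant in $\mathcal R(A,B)\le\Psi\|A+B\|_F$ for splits supported on $(S_I,S_S)$. It equals $\sqrt k$ when the weights on the true support are $1$.

**KW-norm:** A matrix has many splits. To regard the knowledge-as-weight norm as a function of the matrix alone, we let $\|U\|_{\rm kw}$ be the least cost of a split of $U$.

**Error bounds of JEEK:** The following condition is used only to bound the two components separately.

**(Unique-Split):** $(\Omega_I^*,\Omega_S^*)$ is the unique split of $\Omega^*$ of least cost.

**Theorem 4.1.** *Assume (IS-Sparsity) and $\lambda\ge\mathcal R^*(\Omega^*-C)$. For all positive weights, every solution of Eq. (2.1) satisfies*

$$
\|\Delta\|_F\le2\lambda\Psi,\qquad
\mathcal R^*(\Delta)\le2\lambda,\qquad
\|\Delta\|_{\rm kw}\le6\lambda\Psi^2. \tag{4.1}
$$

*If (Unique-Split) also holds, then*

$$\|W_I\circ\Delta_I\|_1+\|W_S\circ\Delta_S\|_1\le6\lambda\Psi^2. \tag{4.2}$$

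*Proof.* Section S:1. ∎

Without (Unique-Split), no bound on the component errors can tend to zero with $\lambda$.

**Proposition 4.2.** *Suppose that (Unique-Split) fails. Then $\Omega^*$ has a split $(A,B)\ne(\Omega_I^*,\Omega_S^*)$ with the following property: for every $\lambda>0$, it solves Eq. (2.1) for some $C$ with $\mathcal R^*(\Omega^*-C)\le\lambda$.*

*Proof.* Section S:2. ∎

We next return to the printed inequalities. Let $\rho$ be the largest ratio between two of the weights $w_1,\dots,w_K,w_s$ belonging to the same group.

**Corollary 4.3.** *Assume (IS-Sparsity) and $\lambda\ge\mathcal R^*(\Omega^*-C)$.*

1. *(P2) always holds, and (P1) holds whenever $\Psi^2\le4k$.*
2. *Under (Unique-Split), (P3′) holds whenever $\Psi^2\le4k/3$.*
3. *Under (Unique-Split), the left side of (P3) is at most $6\rho k\lambda$. Hence (P3) holds whenever $\rho\le4/3$.*

*Proof.* Section S:3. ∎

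The first two items cover the value $\Psi=\sqrt k$ used in the published proof. They also cover every set of weights normalized to have maximum $1$. This normalization is always available, because dividing all weights by $t>0$ and multiplying $\lambda$ by $t$ leaves the estimator unchanged.

**Convergence rate:** Write $|||\cdot|||$ for the largest absolute row sum, and $w_{\min},w_{\max}$ for the smallest and largest entries of $W_I$ and $W_S$ together. Suppose task $i$ has $n_i$ independent Gaussian samples with covariance $\Sigma^{(i)}$, so that $\Omega^*$ has blocks $(\Sigma^{(i)})^{-1}$. Assume that for some $0\le q<1$ and all $i,j$,

$$
\Sigma^{(i)}_{jj}\le D,\qquad
\sum_{l\ne j}|\Sigma^{(i)}_{jl}|^q\le c_0,\qquad
|||(\Sigma^{(i)})^{-1}|||\le\kappa,
$$

with the convention $0^0=0$.

**Corollary 4.4.** *Let $Kp>4$ and $m=\min_i n_i-1\ge7\log(Kp)$. Set $v=100D\sqrt{\log(Kp)/m}$ and $\lambda=4\kappa^2v/w_{\min}$. Assume (IS-Sparsity) and $2v+(2v)^{1-q}c_0\le1/(2\kappa)$. With probability at least $1-4/(Kp)$, JEEK is well defined and*

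$$\|\Delta\|_F\le800\,\kappa^2D\,\frac{w_{\max}}{w_{\min}}\sqrt{\frac{k\log(Kp)}{m}}.$$

*Proof.* Section S:4. ∎

For bounded $K$ and comparable sample sizes, this is the rate in the corollary of Wang et al. (2018). That corollary has $\sum_i n_i$ in place of $m$ for all $K$, and a smaller failure probability. We claim neither of these features.

## 5. Connecting to Relevant Studies

Table 1 compares the two arguments for JEEK.

| | Wang et al. (2018) | This paper |
|---|---|---|
| Preliminary results | Norm property, decomposability, dual norm | None |
| Main step | General theorem on subspace pairs | One scalar comparison |
| Frobenius bound | $4\lambda\Psi$ | $2\lambda\Psi$ |
| Weighted $\ell_1$ bound | $8\lambda\Psi^2$ | $6\lambda\Psi^2$ |

*Table 1. The published argument and the present one.*

**Elementary estimators (Yang et al., 2014a):** The published argument applies the general error bound for elementary estimators, which builds on Negahban et al. (2012). The later KDiffNet (Sekhon et al., 2022) is analyzed in the same framework. We know of no other proof for JEEK.

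The framework needs a decomposable norm of the sum $\Omega_I+\Omega_S$. The cost $\mathcal R$ is not a function of this sum, and $\|\cdot\|_{\rm kw}$ need not be decomposable. For instance, take $p=1$, $K=2$, $w_1=w_2=1$ and $w_s=3/4$. Then $(1,0)$ and $(0,1)$ each have norm $1$, while $(1,1)$ has norm $3/2$. Our proof does not use decomposability.

**Superposition models (Yang & Ravikumar, 2013):** Our $\|\cdot\|_{\rm kw}$ is an instance of the infimal convolution used in that work. Yang et al. (2014b) introduced elementary estimators for superpositions. The error bounds of FASJEM (Wang et al., 2017) follow this line and assume structural incoherence. Eq. (4.1) needs no such assumption.

**Data shared lasso (Ollier & Viallon, 2014; 2017; Gross & Tibshirani, 2016):** These regression methods use the same shared-plus-individual $\ell_1$ penalty. Ollier and Viallon showed that the shared estimate is a weighted median with extra mass at zero, and that the weights determine which split is identified. Eq. (3.1) and (Unique-Split) are the JEEK versions of these observations. Francheterre et al. (2026) discuss the same identifiability issue for network inference.

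**Soft thresholding (Donoho, 1995):** Soft thresholding returns zero at every true zero once the threshold exceeds the noise. The reset extends this familiar fact to coordinates coupled by a shared parameter. What we add is inequality (S.3) below and the two-case argument it yields.

## 6. Examples

All examples have $p=1$, $K=2$ and a purely shared truth $x_1^*=x_2^*=b^*>0$, so that $k=2$. Each satisfies (IS-Sparsity) and $\lambda\ge\mathcal R^*(\Omega^*-C)$. The $c_i$ are positive, so they arise from sample variances when $v$ is small.

### 6.1 Example: The Frobenius Bound Must Depend on the Weights

Take $w_1=w_2=2t$, $w_s=t$, $\lambda=1/t$, $b^*=3$ and $c=(2,2)$. The constraints are $x_i\in[1,3]$, and the cost is

$$2t\big(|b|+|x_1-b|+|x_2-b|\big)\ge2t\big(x_1+|x_2-b|\big)\ge2t.$$

The same holds with the indices exchanged, so the unique solution is $\hat x_1=\hat x_2=\hat b=1$. Hence $\|\Delta\|_F=2\sqrt2=2\lambda\Psi$ and $\mathcal R^*(\Delta)=2\lambda$. The first two bounds of Eq. (4.1) are attained, and (P1) fails for $t>2$.

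### 6.2 Example: The Components Need Not Be Recovered

Take $w_1=w_2=1$, $w_s\ge1$, $b^*=1$, $c=(1,1)$ and $0<\lambda<1/9$. The cost is at least $|x_1|+|x_2|+2(w_s-1)|b|$. So $\hat b=0$, $\hat x_1=\hat x_2=1-\lambda$ is a solution, and it is the only one if $w_s>1$.

The left sides of (P3) and (P3′) are at least $2(1-\lambda)>16\lambda$. Both bounds fail, even with unit weights.

### 6.3 Example: Reciprocal Weights Require the Factor $\rho$

Take $w_1=\epsilon<1/4$, $w_2=1$, $w_s=1/4$, $b^*=1$, $c=(1,1)$ and $\lambda=1$. (Unique-Split) holds because $w_1+w_2>2w_s$. Minimizing over $x$ leaves

$$\tfrac12|b|+\epsilon\operatorname{dist}\big(b,[1-\epsilon,1+\epsilon]\big)+\operatorname{dist}\big(b,[\tfrac34,\tfrac54]\big).$$

This is strictly decreasing for $b<3/4$ and strictly increasing afterwards. Thus $\hat b=3/4$ and $\hat x=(1-\epsilon,3/4)$. The left side of (P3) is $1+1/(4\epsilon)=1+\rho/4$. It grows linearly in $\rho$, and it exceeds $8k\lambda=16$ when $\epsilon<1/60$.

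## 7. Conclusions

The error bounds of JEEK follow from resetting a solution outside the true support, one group at a time. The total error is controlled for all positive weights under the original hypotheses. The two components are controlled separately exactly when the true split is the unique split of least cost.

# Appendix

## S:1 Proof of Theorem 4.1

Both $\hat\Omega_I+\hat\Omega_S$ and $\Omega^*$ satisfy the constraint of Eq. (2.1). The triangle inequality gives $\mathcal R^*(\Delta)\le2\lambda$. We prove the other bounds in one group and then sum over groups.

**Setup.** In the notation of Eq. (3.1), put $d_i=\hat x_i-x_i^*$ and $\beta=\hat b-b^*$. Then

$$d_0=0,\qquad |d_i|\le2\lambda\min(w_i,w_s). \tag{S.1}$$

Let

$$H=\{0\le i\le K:\ x_i^*\ne b^*\},\qquad h=\sum_{i\in H}w_i,$$

and let $\psi^2$ be the contribution of the group to $\Psi^2$. If $b^*\ne0$, then (IS-Sparsity) gives $H=\{0\}$ and $\psi^2=Kw_s^2$. If $b^*=0$, then $H\subseteq\{1,\dots,K\}$ and $\psi^2=\sum_{i\in H}w_i^2$. In both cases, Cauchy–Schwarz and Eq. (S.1) give

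$$
h^2\le K\psi^2,\qquad
\sum_{i\in H}d_i^2\le4\lambda^2\psi^2,\qquad
\sum_{i\in H}w_i|d_i|\le2\lambda\psi^2. \tag{S.2}
$$

**The reset.** Replace $\hat b$ by $b^*$, and replace $\hat x_i$ by $x_i^*=b^*$ for every $i\notin H$. The new point is feasible, so optimality gives

$$
\sum_{i=0}^K w_i|\hat x_i-\hat b|
\le\sum_{i\in H}w_i|\hat x_i-b^*|
\le\sum_{i\in H}w_i|\hat x_i-\hat b|+h|\beta|.
$$

Cancel the terms with $i\in H$. Since $\hat x_i-\hat b=d_i-\beta$ for $i\notin H$, we obtain

$$\sum_{i\notin H}w_i|d_i-\beta|\le h|\beta|. \tag{S.3}$$

If $\beta\ne0$, then $Kw_s=w_0\le h$. Indeed, either $0\in H$, or the left side of Eq. (S.3) contains the term $w_0|\beta|$. Therefore

$$\beta\ne0\quad\Longrightarrow\quad Kw_s^2\le w_sh\le h^2/K\le\psi^2. \tag{S.4}$$

**The Frobenius bound.** If $\beta=0$, Eq. (S.3) forces $d_i=0$ outside $H$, and Eq. (S.2) gives $\sum_i d_i^2\le4\lambda^2\psi^2$. If $\beta\ne0$, Eqs. (S.1) and (S.4) give $\sum_i d_i^2\le4\lambda^2Kw_s^2\le4\lambda^2\psi^2$. Summing over groups proves $\|\Delta\|_F\le2\lambda\Psi$.

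**The $\ell_1$ bounds.** Suppose first that $|\beta|\le2\lambda w_s$. Then $h|\beta|\le2\lambda\psi^2$, trivially if $\beta=0$ and by Eq. (S.4) otherwise. By Eqs. (S.2) and (S.3), the cost of $(\Delta_I,\Delta_S)$ in this group is

$$\sum_{i=0}^K w_i|d_i-\beta|\le\sum_{i\in H}w_i|d_i|+2h|\beta|\le6\lambda\psi^2. \tag{S.5}$$

Now suppose that $|\beta|>2\lambda w_s$. After changing all signs if necessary, $\beta>2\lambda w_s$. The set $G=\{0\le i\le K:\hat x_i\ge\hat b\}$ carries at least half of the weight $\sum_{i=0}^K w_i$, since otherwise slightly lowering $\hat b$ would lower the cost. Every $i\in G$ satisfies

$$x_i^*-b^*=(\hat x_i-\hat b)+\beta-d_i>0.$$

This has two consequences.

- Slightly raising $b^*$, with $x^*$ fixed, does not increase the cost of the true split. So this case cannot occur under (Unique-Split), and summing Eq. (S.5) proves Eq. (4.2).
- We have $G\subseteq H$, so $\sum_{i=0}^K w_i\le2h$. By Eqs. (S.1) and (S.4), the split of $d$ with shared part zero costs $\sum_i w_i|d_i|\le4\lambda w_sh\le4\lambda\psi^2$.

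Thus in every group some split of the error costs at most $6\lambda\psi^2$. Summing gives $\|\Delta\|_{\rm kw}\le6\lambda\Psi^2$. ∎

## S:2 Proof of Proposition 4.2

A split of least cost exists, because the cost is continuous and coercive in the shared part. Since (Unique-Split) fails, some such split $(A,B)$ of $\Omega^*$ differs from the true one.

Let $Z$ be a subgradient at $\Omega^*$ of the finite convex function $\|\cdot\|_{\rm kw}$. With entry-wise operations, set

$$C=\Omega^*+\lambda\min(W_I,W_S)\circ\operatorname{sgn}(Z).$$

Then $\mathcal R^*(\Omega^*-C)\le\lambda$, and every feasible $\Omega$ has $Z_e(\Omega_e-\Omega^*_e)\ge0$ at every entry $e$. Hence

$$\|\Omega\|_{\rm kw}\ge\|\Omega^*\|_{\rm kw}+\langle Z,\Omega-\Omega^*\rangle\ge\mathcal R(A,B).$$

So $(A,B)$ solves Eq. (2.1). ∎

When the weights are symmetric and $\Omega^*$ consists of precision matrices, we can average $Z$ with its block-wise transpose. The blocks of $C$ are then symmetric, and they are positive definite for small $\lambda$.

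## S:3 Proof of Corollary 4.3

Items 1 and 2 follow by substitution in Theorem 4.1.

For item 3, consider the unweighted error $L=\sum_{i=1}^K|d_i-\beta|+K|\beta|$ of one group. If $\beta=0$, then $d$ vanishes outside $H$, so $L\le2\lambda h$. If $\beta\ne0$, Section S:1 shows that $Kw_s\le h$ and, under (Unique-Split), that $|\beta|\le2\lambda w_s$. Hence $L\le6\lambda Kw_s\le6\lambda h$.

Suppose the group contains $s$ of the $k$ support entries, and let $w=\min(w_1,\dots,w_K,w_s)$. Then $h\le s\rho w$. The group contributes at most $L/w\le6\rho s\lambda$ to the left side of (P3). Summing over groups proves the claim. ∎

## S:4 Proof of Corollary 4.4

This is the standard thresholding argument (Bickel & Levina, 2008; Rothman et al., 2009; Yang et al., 2014a).

We use the Gaussian case of Lemma 1 of Ravikumar et al. (2011). Let $\hat\Sigma$ be the average of $XX^\top$ over $n$ independent $N(0,\Sigma)$ vectors, with $\max_j\Sigma_{jj}\le D$. Then

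$$\mathbb P\big(|\hat\Sigma_{jl}-\Sigma_{jl}|>tD\big)\le4e^{-nt^2/3200}\qquad(0<t<40).$$

The centered sample covariance with divisor $n_i-1$ has this distribution with $n=n_i-1$. Take $t=v/D<40$ and apply a union bound over $Kp^2$ entries. With probability at least $1-4/(Kp)$, we have $\|\hat\Sigma^{(i)}-\Sigma^{(i)}\|_\infty\le v$ for every $i$.

On this event, fix a task and write $T=T_v(\hat\Sigma)$ and $E=T-\Sigma$. Every entry of $E$ is at most $2v$ in absolute value. Off the diagonal, $T_{jl}$ lies between $0$ and $\Sigma_{jl}$, so

$$|E_{jl}|\le\min(2v,|\Sigma_{jl}|)\le(2v)^{1-q}|\Sigma_{jl}|^q.$$

Hence $|||E|||\le2v+(2v)^{1-q}c_0\le1/(2\kappa)$. By the Neumann series, $T$ is invertible and $|||T^{-1}|||\le2\kappa$. Since $\Sigma^{-1}$ is symmetric,

$$\|T^{-1}-\Sigma^{-1}\|_\infty=\|T^{-1}E\,\Sigma^{-1}\|_\infty\le2\kappa\cdot2v\cdot\kappa.$$

Thus $\mathcal R^*(\Omega^*-C)\le\lambda$. Theorem 4.1 and $\Psi\le w_{\max}\sqrt k$ give the stated bound. ∎
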